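# Stein's Phenomenon for Distributionally Robust Covariance Estimators: What Shrinking the Spectrum Can and Cannot Achieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue, Rychener, Kuhn and Nguyen obtained a family of nonlinear covariance shrinkage estimators from distributionally robust optimization. We ask whether these estimators reproduce Stein's phenomenon, that is, whether they lower the Frobenius risk for every covariance matrix in finite samples. For $n$ Gaussian samples we determine exactly which radii dominate the sample covariance matrix $S$. The threshold is independent of the dimension, and exactly one radius is minimax. We also give a tuning-free radius whose gain persists in high dimensions, as well as dominance guarantees without normality. Robustification has sharp limits, however. It can improve a multiple $aS$ uniformly if and only if $a>n/(n+2)$, just as in dimension one. In every dimension $p\ge2$, all robustifications of $S$ are inadmissible, and a single explicit correction improves all of them, whatever the divergence and the tuning rule. Robustifying the Gaussian likelihood instead overcomes the one-dimensional barrier.

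## 1. Introduction

Let $\xi_1,\dots,\xi_n\in\mathbb R^p$ be independent samples from a distribution with mean zero and covariance matrix $\Sigma$, and let $S=\frac1n\sum_i\xi_i\xi_i^\top$. We measure the quality of an estimator $X$ by its Frobenius risk
$$R(X)=\mathbb E\|X-\Sigma\|_{\rm F}^2 .$$
In the Gaussian model, one estimator *dominates* another if its risk is no larger for every $\Sigma\succ0$ and smaller for some $\Sigma\succ0$. An undominated estimator is *admissible*.

Two different effects can lead to dominance. The first is present already for $p=1$, where $S$ is dominated by $cS$ with
$$c=\frac{n}{n+2},$$
and $cS$ is admissible [10]. The second is Stein's phenomenon [11]: an estimator that cannot be improved in dimension one becomes inadmissible in higher dimensions. Most finite-sample results of this kind for covariance matrices concern invariant losses [9, 11, 12], while the theory of nonlinear shrinkage under the Frobenius loss is largely asymptotic [14].

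Yue, Rychener, Kuhn and Nguyen [17] derive shrinkage from distributionally robust optimization (DRO). Given a nominal estimator $\widehat\Sigma$, a divergence $D$ and a radius $\varepsilon$, they define $X^\star$ as the solution of
$$\min_{X\succeq0}\ \max_{Q\succeq0:\ D(Q,\widehat\Sigma)\le\varepsilon}\ \operatorname{Tr}[X^2]-2\operatorname{Tr}[QX]. \tag{1}$$
They show that $X^\star$ keeps the eigenvectors of $\widehat\Sigma$, lowers its eigenvalues and improves its condition number. They also prove consistency, and they give radii for which the divergence ball covers $\Sigma$. None of these results compares $R(X^\star)$ with $R(\widehat\Sigma)$. In this paper we ask when $X^\star$ dominates $\widehat\Sigma$, and which of the two effects it captures.

Our contributions are the following.

- We find the exact range of radii for which $X^\star$ dominates $\widehat\Sigma=aS$, and the unique radius for which it is minimax. The key tool is a risk inequality for nonlinear shrinkage that is exact for linear shrinkage.
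- We construct a data-driven radius that yields dominance for every divergence of [17] and every dimension. For scale-invariant divergences, we also prove risk improvements without normality.
- We prove that no divergence and no tuning rule can improve $cS$ uniformly, and that all robustifications of $S$ are inadmissible when $p\ge2$.
- We show that a DRO model with the Gaussian log-loss does dominate $cS$ when $2\le p<n$.

The closest results in DRO concern a fixed data-generating distribution. Anderson and Philpott [1] and Gotoh, Kim and Lim [8] study when a small radius improves on sample average approximation, and Lam [13] rules out first-order improvements in regular large-sample problems. Blanchet and Si [4] and Chen, Nguyen and Xu [6] derive asymptotic radius rules for related covariance models. The latter authors also observe that shrinking towards zero aggravates the bias of the small eigenvalues. Theorem 5 below turns this observation into an inadmissibility result. Admissibility of sample average approximation itself is studied in [3].

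On the statistical side, we use integration by parts in the manner of Stein and Haff (see [9, 12]) and Blyth's method [5]. Improvements on multiples of $S$ under squared error go back at least to Dey [7], and we do not claim the inadmissibility of $cS$ as new. To our knowledge, no finite-sample risk comparison was previously available for the estimators (1).

**Notation.** We write $\langle A,B\rangle=\operatorname{Tr}[AB]$ for symmetric matrices. The eigenvalues of $\Sigma$ are $\sigma_1\ge\dots\ge\sigma_p$, and $\tau=\operatorname{Tr}\Sigma$. The positive eigenvalues of $S$ are $\lambda_1\ge\dots\ge\lambda_m$, with orthonormal eigenvectors $v_i$, and $\partial_i=\partial/\partial\lambda_i$. For Gaussian data with $\Sigma\succ0$, almost surely $m=\min\{n,p\}$ and $\lambda$ lies in $\Lambda=\{\lambda_1>\dots>\lambda_m>0\}$.

## 2. Overview of Main Results

The data are Gaussian throughout, except in Theorem 3. Our answer to the question above can be stated informally as follows.

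**Main result (informal).** *Let $n\ge3$, and let $D$ be any of the seven divergences of [17].*

1. *Some data-dependent radius makes $X^\star$ dominate $\widehat\Sigma=aS$ if and only if $a>c$.*
2. *For $\widehat\Sigma=S$, some data-dependent radius makes $X^\star$ admissible if and only if $p=1$.*

Four of the seven divergences are scale-invariant. They compare an eigenvalue $x$ with a nominal eigenvalue $b$ through a function $\varphi(x/b)$. For these divergences a fixed radius suffices, and Table 1 lists the critical values.

| Divergence | $\varphi(z)$ | Largest radius dominating $S$ | Minimax radius |
|---|---|---|---|
| Kullback-Leibler | $\frac12(z-1-\log z)$ | $\frac12\log\frac{n+2}{n-2}-\frac2{n+2}$ | $\frac12\log\frac{n+2}n-\frac1{n+2}$ |
| Inverse Stein | $\frac12(\frac1z-1+\log z)$ | $\frac2{n-2}-\frac12\log\frac{n+2}{n-2}$ | $\frac1n-\frac12\log\frac{n+2}n$ |
| Jeffreys | $\frac12(z+\frac1z-2)$ | $\frac8{n^2-4}$ | $\frac2{n(n+2)}$ |
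| Fisher-Rao | $\log^2z$ | $\log^2\frac{n+2}{n-2}$ | $\log^2\frac{n+2}n$ |

*Table 1. Critical radii for $n\ge4$ and all $p\ge2$ (Theorem 1 and Corollary 1).*

## 3. Dominance of Distributionally Robust Estimators

Section 3.1 recalls the estimators, and Section 3.2 derives the exact dominance threshold. Sections 3.3 and 3.4 address high-dimensional and non-Gaussian data.

### 3.1. Assumptions

**Assumption 1 (Regular divergence).** The divergence $D$, with scalar generator $d$, satisfies Assumptions 1, 2, 4 and 5 of [17].

This assumption is in force throughout. By [17, Theorem 2], it holds for the divergences in Table 1 and for the Wasserstein, quadratic and weighted quadratic divergences. We need only the following consequences, proved in [17, Theorem 1, Lemma 1, Appendices A and B].

- We have $\partial_xd(x,b)<0$ for $0<x<b$. For $\gamma,b>0$, the equation $2x+\gamma\,\partial_xd(x,b)=0$ has a unique root $s(\gamma,b)\in(0,b)$.
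- The shrinkage fraction $h(\gamma,b)=1-s(\gamma,b)/b$ is continuously differentiable, with $\partial_\gamma h<0$ and $\partial_bh\ge0$. It decreases from $1$ to $0$ as $\gamma$ runs through $(0,\infty)$.
- Let $b_i$ be the positive eigenvalues of $\widehat\Sigma$, and let $0<\varepsilon<\sum_id(0,b_i)$. Then $X^\star$ is obtained by replacing $b_i$ with $x_i=s(\gamma,b_i)$, where $\gamma$ is the unique solution of $\sum_id(s(\gamma,b_i),b_i)=\varepsilon$. The vector $x$ minimizes $\sum_ix_i^2$ subject to $\sum_id(x_i,b_i)\le\varepsilon$. Larger radii give $X^\star=0$.

If $D$ is undefined at a singular $\widehat\Sigma$, we solve (1) on the range of $\widehat\Sigma$. Hence $0\preceq X^\star\preceq\widehat\Sigma$ in all cases. We call $D$ *scale-invariant* if $d(x,b)=\varphi(x/b)$ with $\varphi(0+)=\infty$.

For $\widehat\Sigma=aS$ we write
$$X^\star=a(S-G),\qquad G=\sum_{i\le m}g_iv_iv_i^\top,\qquad g_i=h_i\lambda_i,\qquad h_i=h(\gamma,a\lambda_i).$$
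Derivatives $\partial_ih_j$ always include the dependence of $\gamma$ on $\lambda$.

### 3.2. The Exact Dominance Threshold

We consider two calibrations of the radius, both indexed by $t\in(0,1)$.

- **Rule A (fixed radius).** The divergence is scale-invariant, and $\varepsilon=\varphi(1-t)$.
- **Rule B (relative radius).** The divergence is arbitrary, and $\varepsilon$ is chosen so that $h_1=t$.

**Theorem 1 (Dominance threshold).** *Let $n,p\ge2$ and $\widehat\Sigma=aS$ with $a>0$. Under Rule A or Rule B, $X^\star$ dominates $aS$ if and only if $t\le2(1-c/a)$. In this case $R(X^\star)<R(aS)$ for every $\Sigma\succ0$. In particular, if $n\ge3$ and $D$ is scale-invariant, then a fixed radius $\varepsilon>0$ yields an estimator that dominates $\widehat\Sigma=S$ if and only if*
$$\varepsilon\le\varphi\Big(\frac{n-2}{n+2}\Big).$$

The difficulty in the proof is the term $\mathbb E\langle\Sigma,G\rangle$. Integration by parts eliminates $\Sigma^{-1}$ from invariant losses, but here it leaves the unknown numbers $v_i^\top\Sigma v_i$. We proceed in two steps. The first shows that the coefficients of these numbers are controlled by three monotonicity conditions.

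**Proposition 1 (Risk inequality).** *Let $n\ge2$ and $\Sigma\succ0$. Let $g_i=h_i\lambda_i$, where $h_1,\dots,h_m:\Lambda\to[0,1]$ are continuously differentiable and satisfy*
$$h_1\ge\dots\ge h_m,\qquad \partial_ih_i\ge0,\qquad\partial_ih_j\le0\quad(j\ne i). \tag{2}$$
*Then*
$$\mathbb E\langle cS-\Sigma,G\rangle\ \ge\ \frac c{n-1}\,\mathbb E\sum_{i\ne j}\lambda_jg_i .$$

The second step shows that DRO produces these conditions. The first condition is the improvement of eigenvalue ratios found in [17]. Under Rule A, the other two hold because all eigenvalues compete for the same divergence budget.

**Proposition 2 (Monotonicity).** *Under Rule A or Rule B, the conditions (2) hold, $0<h_i\le t$ for all $i$, and*
$$\sum_ih_i(2-h_i)\lambda_i^2\ge t(2-t)\lambda_1^2. \tag{3}$$

The two propositions also single out one radius.

**Corollary 1 (Minimax radius).** *Let $n\ge4$ and $\widehat\Sigma=S$. Under Rule A or Rule B, $X^\star$ minimizes $\sup_{0\ne\Sigma\succeq0}R(X)/(\operatorname{Tr}\Sigma)^2$ among all estimators $X$ if and only if $t=2/(n+2)$.*

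**Remark 1 (Coverage versus dominance).** For the divergences of Table 1, $D(\Sigma,S)$ is the sum of $\varphi$ over the eigenvalues of $S^{-1}\Sigma$. Hence $D(\Sigma,S)\le\varepsilon$ implies $\varphi(\Sigma_{11}/S_{11})\le\varepsilon$. For a dominating fixed radius this confines $S_{11}/\Sigma_{11}\sim\chi_n^2/n$ to an interval of length $O(1/n)$. The ball therefore covers $\Sigma$ with probability only $O(n^{-1/2})$.

### 3.3. A Radius that Adapts to the Dimension

The threshold in Theorem 1 is dictated by covariance matrices that are nearly of rank one. When the variance is spread over many directions, much more shrinkage is beneficial. The following rule detects this from the data.

- **Rule C (adaptive radius).** Set $\widehat\Sigma=S$, and choose $\varepsilon$ so that $s(\gamma,\lambda_1)=\lambda_1-\operatorname{Tr}[S]/n$.

The rule is well-defined on $\Lambda$ for $n\ge2$ because $m\le n$. Similar corrections of leading eigenvalues appear in high-dimensional principal component analysis [16]. Here the divergence determines how the correction propagates to the rest of the spectrum.

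**Theorem 2 (Adaptive radius).** *Let $n\ge7$ and $p\ge1$. Under Rule C we have, for every $\Sigma\succ0$,*
$$R(S)-R(X^\star)\ \ge\ \frac1n\,\mathbb E\big[(2\tau-\operatorname{Tr}S)\operatorname{Tr}[S-X^\star]\big]-\frac{2\sigma_1(\tau-\sigma_1)}{n^2}\ >\ 0. \tag{4}$$

For example, let $\Sigma=I$ and $p/n\to r\in(0,\infty)$. Then $\lambda_1\to(1+\sqrt r)^2$, and the spectrum of $S$ converges to the Marchenko-Pastur law $\mu_r$ [2]. Thus $\gamma$ tends to the solution $\gamma_r$ of $s(\gamma,(1+\sqrt r)^2)=1+2\sqrt r$. As $R(S)=p(p+1)/n$, inequality (4) gives
$$\liminf\frac{R(S)-R(X^\star)}{R(S)}\ge\int_{b>0} b\,h(\gamma_r,b)\,\mu_r({\rm d}b)>0 .$$

### 3.4. Guarantees without Normality

For scale-invariant divergences, the optimality of $X^\star$ in (1) can take the place of integration by parts.

**Theorem 3 (Non-Gaussian data).** *Let $D$ be scale-invariant and $\widehat\Sigma=S$. Let the samples follow any distribution with mean zero, finite fourth moments and $\Sigma\neq0$.*

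*(i) Suppose that $\mathbb E(u^\top\xi)^4\ge\nu(u^\top\Sigma u)^2$ for some $\nu>1$ and all $u\in\mathbb R^p$. Then $R(X^\star)<R(S)$ whenever $0<\varepsilon\le\varphi\big(\frac n{n+\nu-1}\big)$.*

*(ii) Suppose that $D$ is listed in Table 1 and that $\Sigma$ has condition number $\kappa<\infty$. If $\varepsilon=p\,\varphi(1-t)$, where $t\in(0,1)$ and $t\le\frac{p-1}{96\kappa^5n}$, then*
$$R(X^\star)\le\Big(1-\frac t{16\kappa^2}\Big)R(S).$$

By assertion (i) with $\nu=3$, the minimax radius in Table 1 improves on $S$ for every distribution whose projections have at least Gaussian kurtosis. Assertion (ii) needs no kurtosis condition. For bounded $\kappa$ and $2\le p\le n$, it shows that a radius of order $p^3/n^2$ removes a fraction of the risk of order at least $p/n$. This radius grows linearly when $p\propto n$, as does the empirically optimal radius in [17, Section 5.2].

Unlike Theorem 1, assertion (i) is not sharp. For $p=1$ and kurtosis $\nu<n+1$, the exact threshold is $\varphi(\frac{n-\nu+1}{n+\nu-1})$, which is asymptotically four times larger for the divergences of Table 1. We do not know whether this threshold remains valid in all dimensions for non-Gaussian data.

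## 4. The Limits of One-Sided Shrinkage

The next two theorems use only the inequality $X^\star\preceq\widehat\Sigma$. They therefore apply to any data-dependent choice of the divergence and the radius, including cross-validation.

### 4.1. The One-Dimensional Barrier

**Theorem 4 (Barrier).** *Let $n,p\ge1$ and $0<a\le c$. If an estimator $X\preceq aS$ satisfies $R(X)\le R(aS)$ for all $\Sigma\succ0$, then $X=aS$ almost surely.*

Together with Theorem 1, this shows that the set of multiples of $S$ that model (1) can improve uniformly is the same in every dimension.

### 4.2. Inadmissibility

Let $S^+$ be the pseudoinverse of $S$ and $P$ the orthogonal projector onto its kernel. Set $k=\max\{n-p-1,0\}$ and $\psi=1/\operatorname{Tr}[(S^+)^2]$, and define
$$H=\psi\Big(\operatorname{Tr}[S^+]\,P+kS^++4\psi\,(S^+)^3\Big)\succ0 .$$
This correction is in the spirit of Haff's estimators [9]. We further set
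$$\alpha=m(n-k)-4=\begin{cases}p(p+1)-4&\text{if }p<n,\\ n^2-4&\text{if }p\ge n,\end{cases}\qquad\quad\beta=m(p-m)+(k+4)^2 .$$

**Theorem 5 (Universal improvement).** *Let $n\ge3$ and $p\ge2$. For every estimator $X$ with $0\preceq X\preceq S$ and every $\Sigma\succ0$,*
$$R\Big(X+\frac\alpha\beta H\Big)\le R(X)-\frac{\alpha^2}\beta\,\mathbb E\psi<R(X).$$
*In particular, every solution of (1) with $\widehat\Sigma=S$ is inadmissible.*

The condition $p\ge2$ is necessary. For $p=1$, Rule B with $t=2/(n+2)$ returns the admissible estimator $cS$.

The correction does not depend on $X$, and it makes the estimator invertible even when $p>n$. Its effect can be of first order. If $\Sigma=I$ and $p/n\to r\in(0,1)$, then $p\psi\to(1-r)^3$ almost surely [2]. The guaranteed gain is then asymptotically at least $r(1-r)R(S)$.

### 4.3. Recovering Stein's Phenomenon

The barrier is caused by the loss function in (1). To see this, we robustify the Gaussian log-loss, as in [15], but over a quadratic ball:
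$$\min_{X\succ0}\ \max_{Q\succeq0:\ \|Q-\widehat\Sigma\|_{\rm F}^2\le\varepsilon}\ \log\det X+\langle X^{-1},Q\rangle. \tag{5}$$
For $\eta>0$, the matrix $Y=\frac12\big(\widehat\Sigma+(\widehat\Sigma^2+4\eta I)^{1/2}\big)$ satisfies $Y=\widehat\Sigma+\eta Y^{-1}$. Set $\varepsilon=\eta^2\|Y^{-1}\|_{\rm F}^2$. Then $Q=Y$ is a best response to $X=Y$ by the Cauchy-Schwarz inequality, and $X=Y$ is the unique best response to $Q=Y$. Hence $Y$ solves (5).

**Corollary 2 (Stein effect from the log-loss).** *Let $2\le p<n$ and $\widehat\Sigma=cS$. If $\eta=\frac{p-1}{2(n+2)\operatorname{Tr}[\widehat\Sigma^{-2}]}$, then $R(Y)<R(cS)$ for every $\Sigma\succ0$.*

No such improvement exists for $p=1$, and by Theorem 4 model (1) provides none in any dimension.

## References

[1] E. Anderson and A. Philpott, *Improving sample average approximation using distributional robustness*, INFORMS J. Optim., 4 (2022).

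[2] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, Springer, 2010.

[3] A. Basu, T. Nguyen, and A. Sun, *Admissibility of solution estimators for stochastic optimization*, arXiv:1901.06976.

[4] J. Blanchet and N. Si, *Optimal uncertainty size in distributionally robust inverse covariance estimation*, Oper. Res. Lett., 47 (2019).

[5] C. R. Blyth, *On minimax statistical decision procedures and their admissibility*, Ann. Math. Statist., 22 (1951).

[6] R. Chen, V. A. Nguyen, and H. Xu, *SCOPE: Spectral concentration by distributionally robust joint covariance-precision estimation*, arXiv:2511.14146.

[7] D. K. Dey, *Simultaneous estimation of eigenvalues*, Ann. Inst. Statist. Math., 40 (1988).

[8] J. Gotoh, M. J. Kim, and A. E. B. Lim, *A data-driven approach to beating SAA out-of-sample*, arXiv:2105.12342.

[9] L. R. Haff, *Empirical Bayes estimation of the multivariate normal covariance matrix*, Ann. Statist., 8 (1980).

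[10] J. L. Hodges and E. L. Lehmann, *Some applications of the Cramér-Rao inequality*, Proc. Second Berkeley Symp., 1951.

[11] W. James and C. Stein, *Estimation with quadratic loss*, Proc. Fourth Berkeley Symp., 1961.

[12] Y. Konno, *Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss*, J. Multivariate Anal., 100 (2009).

[13] H. Lam, *On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective*, arXiv:2105.13419.

[14] O. Ledoit and M. Wolf, *Analytical nonlinear shrinkage of large-dimensional covariance matrices*, Ann. Statist., 48 (2020).

[15] V. A. Nguyen, D. Kuhn, and P. Mohajerin Esfahani, *Distributionally robust inverse covariance estimation: The Wasserstein shrinkage estimator*, Oper. Res., 70 (2022).

[16] K. Yata and M. Aoshima, *Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations*, J. Multivariate Anal., 105 (2012).

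[17] M.-C. Yue, Y. Rychener, D. Kuhn, and V. A. Nguyen, *A geometric unification of distributionally robust covariance estimators: Shrinking the spectrum by inflating the ambiguity set*, arXiv:2405.20124.

## Appendix

Appendix A proves the risk inequality. Appendices B and C prove the remaining results of Sections 3 and 4, respectively.

## Appendix A. Proof of Proposition 1

We start with an identity of Stein-Haff type. We prove it in full because Assumption 1 provides only one-sided bounds on derivatives. For $g:\Lambda\to\mathbb R^m$, set $G=\sum_ig_iv_iv_i^\top$, $q_i=v_i^\top\Sigma v_i\in[0,\sigma_1]$ and
$$L_i(g)=(n-m)g_i+\lambda_i\sum_{j\le m,\,j\ne i}\frac{g_i-g_j}{\lambda_i-\lambda_j}+2\lambda_i\partial_ig_i .$$

**Lemma 1 (Integration by parts).** *Let $\Sigma\succ0$. Let $g$ be continuously differentiable with $|g_i|\le C\lambda_1$ and $L_i(g)\ge-C\lambda_1$ for some constant $C$. Then*
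$$n\,\mathbb E\langle S,G\rangle=\tau\,\mathbb E\operatorname{Tr}G+\mathbb E\sum_iq_iL_i(g). \tag{6}$$

*Proof.* Suppose first that $g$ has compact support in $\Lambda$. After a rotation, $\Sigma$ is diagonal, and the $n\times p$ data matrix has independent columns $y_l\sim\mathcal N(0,\sigma_lI_n)$. The Gram matrix $M=\frac1n\sum_ly_ly_l^\top$ has eigenvalues $\lambda_1,\dots,\lambda_m$ and $n-m$ zeros. Let $e_1,\dots,e_n$ be corresponding orthonormal eigenvectors, and put $\lambda_j=g_j=0$ for $j>m$.

The matrix $\Gamma=\sum_ig_ie_ie_i^\top$ is a compactly supported $C^1$ function of the data. Gaussian integration by parts gives
$$n\,\mathbb E\langle S,G\rangle=\sum_l\mathbb E[y_l^\top\Gamma y_l]=\sum_l\sigma_l\,\mathbb E\operatorname{div}_{y_l}(\Gamma y_l).$$
We compute the divergence at a given data point in the basis $(e_j)$ of that point. The coordinates $y_{li}=e_i^\top y_l$ vanish for $i>m$. Moving $y_l$ in direction $e_j$ changes $M$ at rate $(e_jy_l^\top+y_le_j^\top)/n$. By first-order perturbation theory, for $i\le m$ the $(j,i)$ entry of $\Gamma$ then changes at rate
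$$\frac{g_i-g_j}{\lambda_i-\lambda_j}\cdot\frac{y_{li}}n\quad\text{if }j\ne i,\qquad\qquad 2\,\partial_ig_i\cdot\frac{y_{li}}n\quad\text{if }j=i.$$
Hence
$$\operatorname{div}_{y_l}(\Gamma y_l)=\operatorname{Tr}G+\sum_{i\le m}\frac{y_{li}^2}{n\lambda_i}L_i(g).$$
The singular value decomposition gives $y_{li}^2=n\lambda_i(v_i)_l^2$. Thus $\sum_l\sigma_ly_{li}^2=n\lambda_iq_i$, and (6) follows.

For general $g$, let $\chi$ be a smooth non-decreasing function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With $\lambda_{m+1}=0$, define
$$\chi_\delta=\big(1-\chi(\delta\lambda_1)\big)\prod_{i\le m}\chi\Big(\frac{\lambda_i-\lambda_{i+1}}\delta\Big).$$
Then $\chi_\delta\uparrow1$ as $\delta\downarrow0$, identity (6) holds for $\chi_\delta g$, and $L_i(\chi_\delta g)=\chi_\delta L_i(g)+2\lambda_ig_i\partial_i\chi_\delta$. The contribution of the last term is bounded by a constant times
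$$\mathbb E\Big[\lambda_1\mathbf 1_{\{\lambda_1\ge1/\delta\}}+\lambda_1\mathbf 1_{\{\lambda_m\le2\delta\}}+\frac{\lambda_1^2}{\delta}\sum_{i<m}\mathbf 1_{\{\lambda_i-\lambda_{i+1}\le2\delta\}}\Big].$$
The density of the data is bounded by a multiple of an isotropic Gaussian density. Therefore the density of $\lambda$ is bounded by a multiple of
$$e^{-n\sum_i\lambda_i/(2\sigma_1)}\prod_i\lambda_i^{(|n-p|-1)/2}\prod_{i<j}(\lambda_i-\lambda_j).$$
The factor $\lambda_i-\lambda_{i+1}$ absorbs $1/\delta$, so the error tends to zero by dominated convergence. The remaining terms converge by dominated convergence and by monotone convergence applied to $\chi_\delta q_i(L_i(g)+C\lambda_1)$. ∎

*Proof of Proposition 1.* The ordering of the $h_i$ implies
$$\frac{g_i-g_j}{\lambda_i-\lambda_j}=h_i+\lambda_j\frac{h_i-h_j}{\lambda_i-\lambda_j}\ge h_i,$$
and hence
$$L_i(g)\ge(n-1)g_i+2\lambda_i\partial_ig_i. \tag{7}$$
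The other two conditions in (2) give $\lambda_i\partial_ig_i\ge g_i$ and $\partial_i\operatorname{Tr}G\le\partial_ig_i$. Therefore
$$N_i:=L_i(g)-\frac2n\lambda_i\partial_i\operatorname{Tr}G\ \ge\ (n-1)g_i+2\Big(1-\frac1n\Big)g_i=\frac{n-1}c\,g_i .$$
Now set $\tilde g_i=g_i-\operatorname{Tr}[G]/n$. Then $L_i(\tilde g)=N_i-\frac{n-m}n\operatorname{Tr}G$ and $\operatorname{Tr}\tilde G=\frac{n-m}n\operatorname{Tr}G$, so Lemma 1 applies to $\tilde g$. The terms containing $n-m$ cancel in (6), because either $m=n$, or $m=p$ and $\sum_iq_i=\tau$. We obtain
$$\mathbb E\big[n\langle S,G\rangle-\operatorname{Tr}S\operatorname{Tr}G\big]=\mathbb E\sum_iq_iN_i\ge\frac{n-1}c\,\mathbb E\langle\Sigma,G\rangle .$$
The bracket on the left equals $(n-1)\langle S,G\rangle-\sum_{i\ne j}\lambda_jg_i$, and the claim follows. ∎

## Appendix B. Proofs of Section 3

*Proof of Proposition 2.* Under both rules, $\gamma$ is a $C^1$ function of $\lambda$ by the implicit function theorem. The ordering of the $h_i$ follows from $\partial_bh\ge0$.

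Under Rule A we have $\sum_j\varphi(1-h_j)=\varphi(1-t)$, where $h\mapsto\varphi(1-h)$ is non-negative and has a positive derivative on $(0,1)$. Thus $h_i\le t$. Differentiating the constraint in $\lambda_i$ and using $\partial_bh\ge0>\partial_\gamma h$ gives $\partial_i\gamma\ge0$. Hence $\partial_ih_j\le0$ for $j\ne i$, and the constraint then forces $\partial_ih_i\ge0$. Finally, $(h_i)$ minimizes $\sum_i(1-h_i)^2\lambda_i^2$ within the budget. Comparison with the feasible vector $(t,0,\dots,0)$ yields (3).

Under Rule B we have $h_1=t$, which gives $h_i\le t$, $\partial_1h_1=0$ and (3). The equation $h(\gamma,a\lambda_1)=t$ makes $\gamma$ a non-decreasing function of $\lambda_1$ alone. Thus $\partial_1h_j\le0$ for $j\ge2$. For $i\ge2$ we have $\partial_ih_i\ge0$, and $\partial_ih_j=0$ for $j\ne i$. ∎

*Proof of Theorem 1.* By Propositions 1 and 2,
$$\begin{aligned}R(aS)-R(X^\star)&=2a\,\mathbb E\langle aS-\Sigma,G\rangle-a^2\,\mathbb E\|G\|_{\rm F}^2\\&\ge a\,\mathbb E\sum_i\lambda_i^2h_i\big(2(a-c)-ah_i\big)+\frac{2ac}{n-1}\,\mathbb E\sum_{i\ne j}\lambda_jg_i.\end{aligned} \tag{8}$$
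If $t\le2(1-c/a)$, then the first term is non-negative. The second is positive because $m\ge2$.

Conversely, let $\Sigma_\delta=\operatorname{Diag}(1,\delta,\dots,\delta)$, and generate the corresponding sample covariance matrices $S_\delta$ from the same standard normal data. As $\delta\downarrow0$, $S_\delta$ tends to a matrix $S_0$ whose only non-zero entry has law $\chi_n^2/n$, with mean $1$ and second moment $1/c$. Thus $\lambda_i/\lambda_1\to0$ for $i\ge2$. Inequality (3) and $h_1\le t$ imply $h_1\to t$, so that $X^\star\to a(1-t)S_0$. By dominated convergence,
$$R(aS)-R(X^\star)\ \longrightarrow\ \frac{at}c\big(2(a-c)-at\big).$$
This limit is negative if $t>2(1-c/a)$. ∎

*Proof of Corollary 1.* On the matrices $\operatorname{Diag}(\sigma,0,\dots,0)$, the problem is at least as hard as estimating a normal variance under the loss $(x-\sigma)^2/\sigma^2$. That problem has minimax risk $2/(n+2)$ [10]. On these matrices $X^\star=(1-t)S$ has normalized risk $(1-t)^2/c-2(1-t)+1$, which exceeds $2/(n+2)$ unless $t=1-c$.

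Now let $t=1-c=2/(n+2)$. We apply (8), which also holds for $p=1$, on the range of $\Sigma$. For $h\le t$ we have $2t-h\ge(2-h)t/(2-t)$. Together with (3), this gives
$$R(S)-R(X^\star)\ge t^2\,\mathbb E\lambda_1^2\ge\frac{t^2\sigma_1^2}c=\frac{4\sigma_1^2}{n(n+2)},$$
where we bounded $\lambda_1$ below by the sample variance along a leading eigenvector of $\Sigma$.

Set $\rho=\sigma_1/\tau$ and $\omega=\operatorname{Tr}[\Sigma^2]/\tau^2$, so that $R(S)=\tau^2(1+\omega)/n$. The desired bound $R(X^\star)\le2\tau^2/(n+2)$ follows if $1-\omega\ge4(1-\rho^2)/(n+2)$. Since $\omega\le\rho$ and $\omega\le\rho^2+(1-\rho)^2$, we have
$$1-\omega\ge(1-\rho)\max\{1,2\rho\}\ge\tfrac23(1-\rho^2),$$
which suffices for $n\ge4$. ∎

*Proof of Theorem 2.* The $h_i$ are still ordered, so (7) holds. For $i\ge2$, increasing $\lambda_i$ lowers $\lambda_1-\operatorname{Tr}[S]/n$ and hence lowers $\gamma$. Thus $\partial_ih_i\ge0$ and $L_i(g)\ge ng_i$. For $i=1$ we have $g_1=\operatorname{Tr}[S]/n$ and $\partial_1g_1=1/n$, whence
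$$L_1(g)\ge ng_1-\frac{\operatorname{Tr}S-\lambda_1}n .$$
Lemma 1 and the bounds $q_1\le\sigma_1\le\mathbb E\lambda_1$ yield
$$n\,\mathbb E\langle S-\Sigma,G\rangle\ge\tau\,\mathbb E\operatorname{Tr}G-\frac{\sigma_1(\tau-\sigma_1)}n .$$
As $\|G\|_{\rm F}^2\le g_1\operatorname{Tr}G$, the first inequality in (4) follows.

For the second, let $\rho=\sigma_1/\tau$ and $T=\operatorname{Tr}[S]/\tau$. The variable $T$ is a convex combination of independent $\chi_n^2/n$ variables with weights at most $\rho$. Its second and fourth cumulants are therefore at most $2\rho/n$ and $48\rho^2/n^3$. Using $(T-2)_+T\le(T-1)^4/4$, we find
$$\mathbb E[(2-T)T]\ge1-\frac{2\rho}n,\qquad\mathbb E[(T-2)_+T]\le\frac{3\rho^2}{n^2}+\frac{12\rho^2}{n^3}.$$
Moreover, $T/n\le\operatorname{Tr}[G]/\tau\le T$ implies
$$(2-T)\frac{\operatorname{Tr}G}\tau\ge\frac{(2-T)T}n-(T-2)_+T .$$
For $n\ge7$, the middle expression in (4), multiplied by $n^2/\tau^2$, is thus at least
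$$1-\frac{2\rho}n-\frac{3\rho^2}n-\frac{12\rho^2}{n^2}-2\rho(1-\rho)\ \ge\ 1-\frac{16}7\rho+\frac{65}{49}\rho^2=\Big(1-\frac{8\rho}7\Big)^2+\frac{\rho^2}{49}>0 .\qquad∎$$

*Proof of Theorem 3.* The set $\mathcal Z=\{z\in(0,1]^p:\sum_i\varphi(z_i)\le\varepsilon\}$ is compact and invariant under permutations. Define
$$w(z)=1-z^2,\qquad\theta(z)=\frac{1-z}{1+z}.$$
Complete $(v_i)$ to an orthonormal basis, with $\lambda_i=0$ for $i>m$. Then $X^\star=\sum_iz_i\lambda_iv_iv_i^\top$, where the random vector $z$ maximizes $\sum_iw(z_i)\lambda_i^2$ over $\mathcal Z$. Let $\zeta$ be a deterministic maximizer of $\sum_j\theta(\zeta_j)\sigma_j^2$ over $\mathcal Z$.

Let $u_j$ be orthonormal eigenvectors of $\Sigma$. The matrix $\Pi_{ij}=(v_i^\top u_j)^2$ is doubly stochastic. By Birkhoff's theorem it is a mixture of permutation matrices. The optimality of $z$ and $\zeta$ therefore gives
$$\sum_iw(z_i)\lambda_i^2\ge\sum_{i,j}\Pi_{ij}w(\zeta_j)\lambda_i^2=\sum_jw(\zeta_j)\|Su_j\|_2^2,\qquad\sum_{i,j}\Pi_{ij}\theta(z_i)\sigma_j^2\le\sum_j\theta(\zeta_j)\sigma_j^2 .$$
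By the arithmetic-geometric mean inequality, $2(1-z)\lambda\sigma\le\frac12w(z)\lambda^2+2\theta(z)\sigma^2$. Hence
$$\begin{aligned}\|S-\Sigma\|_{\rm F}^2-\|X^\star-\Sigma\|_{\rm F}^2&=\sum_{i,j}\Pi_{ij}\big[w(z_i)\lambda_i^2-2(1-z_i)\lambda_i\sigma_j\big]\\&\ge\sum_j\Big[\tfrac12w(\zeta_j)\|Su_j\|_2^2-2\theta(\zeta_j)\sigma_j^2\Big].\end{aligned}$$
Set $V_j=\mathbb E\|(S-\Sigma)u_j\|_2^2$, so that $\sum_jV_j=R(S)$. As $S$ is unbiased, taking expectations yields
$$R(S)-R(X^\star)\ge\frac12\sum_jw(\zeta_j)\Big[V_j+\sigma_j^2-\frac{4\sigma_j^2}{(1+\zeta_j)^2}\Big]. \tag{9}$$

For assertion (i), put $z_0=n/(n+\nu-1)<1$. We have $V_j\ge\operatorname{Var}(u_j^\top Su_j)\ge(\nu-1)\sigma_j^2/n$, and thus $V_j+\sigma_j^2\ge\sigma_j^2/z_0$. The bound on $\varepsilon$ gives $\zeta_j\ge z_0$, so $(1+\zeta_j)^2>4z_0$. Every bracket in (9) is therefore non-negative, and it is positive if $\sigma_j>0$. The maximum defining $\zeta$ is positive, so $w(\zeta_j)\sigma_j>0$ for some $j$. This proves (i).

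For assertion (ii), write $\delta_j=1-\zeta_j$ and $f(\delta)=-\varphi'(1-\delta)$. Since $\theta$ is strictly decreasing, the budget constraint is active at $\zeta$. Hence $\delta_{\min}\le t\le\delta_{\max}$. The gradients of the active constraints are linearly independent, so the Karush-Kuhn-Tucker conditions hold. They exclude $\zeta_j=1$, because $\theta'(1)<0=\varphi'(1)$. They thus provide a multiplier $\mu>0$ with
$$\mu f(\delta_j)=\frac{2\sigma_j^2}{(1+\zeta_j)^2}\qquad\text{for all }j .$$
For each entry of Table 1, $\varphi''$ is decreasing on $(0,1]$. Thus $f$ is convex with $f(0)=0$, and
$$\frac{\delta_{\max}}{\delta_{\min}}\le\frac{f(\delta_{\max})}{f(\delta_{\min})}\le4\kappa^2 .$$
In particular $\delta_{\max}\le4\kappa^2t$. Next, Jensen's inequality gives
$$nR(S)=\mathbb E\|\xi\|_2^4-\|\Sigma\|_{\rm F}^2\ge\sum_{i\ne j}\sigma_i\sigma_j\ge\frac{p-1}\kappa\|\Sigma\|_{\rm F}^2 .$$
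Finally, $w(\zeta_j)\ge\delta_j$ and $w(\zeta_j)\big(4/(1+\zeta_j)^2-1\big)\le3\delta_j^2$. Inserting these bounds into (9), we obtain
$$R(S)-R(X^\star)\ge\frac{\delta_{\min}R(S)-3\delta_{\max}^2\|\Sigma\|_{\rm F}^2}2\ge\frac{\delta_{\max}R(S)}2\Big(\frac1{4\kappa^2}-\frac{12\kappa^3tn}{p-1}\Big)\ge\frac{t\,R(S)}{16\kappa^2}.\qquad∎$$

## Appendix C. Proofs of Section 4

*Proof of Theorem 4.* Put $G=aS-X\succeq0$. For $\delta>0$, consider the prior under which $\Sigma^{-1}$ is Wishart with scale matrix $I$ and $p+3+\delta$ degrees of freedom. Write $\mathbb E_\delta$ for the joint expectation over the prior and the data. Each $1/\Sigma_{ii}$ has law $\chi^2_{4+\delta}$, and therefore
$$\mathbb E_\delta\|S\|_{\rm F}^2\le3\,\mathbb E_\delta\tau^2\le\frac{3p^2}{\delta(\delta+2)} .$$
In particular, $aS$ has finite Bayes risk, and so does $X$. The posterior mean of $\Sigma$ is $B=(I+nS)/(n+2+\delta)$. As $a\le c$, it satisfies $B-aS\succeq-\delta S$. Integrating the inequality $R(X)\le R(aS)$ and using $G\succeq0$ gives
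$$0\ge\mathbb E_\delta\big[\|G\|_{\rm F}^2+2\langle B-aS,G\rangle\big]\ge\mathbb E_\delta\|G\|_{\rm F}^2-2\delta\,\mathbb E_\delta\langle S,G\rangle .$$
By the Cauchy-Schwarz inequality,
$$\mathbb E_\delta\|G\|_{\rm F}^2\le4\delta^2\,\mathbb E_\delta\|S\|_{\rm F}^2\le6p^2\delta .$$
As $\delta\downarrow0$, the prior densities converge pointwise to the proper density with $\delta=0$. Fatou's lemma yields $\mathbb E_0\|G\|_{\rm F}^2=0$. The corresponding marginal density of the data is positive everywhere, so $G=0$ almost everywhere. ∎

*Proof of Theorem 5.* Set $g_i=\psi/\lambda_i$. Since $\partial_i\psi=2\psi^2/\lambda_i^3$, we have
$$L_i(g)=(n-m-1)\frac\psi{\lambda_i}+\frac{4\psi^2}{\lambda_i^3}-\psi\operatorname{Tr}S^+ .$$
As $\psi\le\lambda_m^2$, both $g_i$ and $L_i(g)$ are bounded in absolute value by a multiple of $\lambda_m$. Thus Lemma 1 applies. Using $\tau-\sum_iq_i=\langle\Sigma,P\rangle$ and $n-m-1\le k$, it gives
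$$nm\,\mathbb E\psi\le\mathbb E\langle\Sigma,H\rangle. \tag{10}$$
On the other hand, $H\succ0$ and $X\preceq S$ imply
$$\langle X,H\rangle\le\langle S,H\rangle=(km+4)\psi .$$
Hence $\mathbb E\langle\Sigma-X,H\rangle\ge\alpha\,\mathbb E\psi$, where $\alpha>0$ because $p\ge2$ and $n\ge3$.

On the range of $S$, the eigenvalues of $H$ are at most $(k+4)\psi/\lambda_i$. On the kernel they equal $\psi\operatorname{Tr}S^+$, which is at most $\sqrt{m\psi}$ by the Cauchy-Schwarz inequality. Thus $\|H\|_{\rm F}^2\le\beta\psi$, and
$$R(X)-R\Big(X+\frac\alpha\beta H\Big)=\frac{2\alpha}\beta\,\mathbb E\langle\Sigma-X,H\rangle-\frac{\alpha^2}{\beta^2}\,\mathbb E\|H\|_{\rm F}^2\ge\frac{\alpha^2}\beta\,\mathbb E\psi .\qquad∎$$

*Proof of Corollary 2.* Let $\delta=\frac{p-1}{2(n+2)}<\frac12$, so that $\eta=\delta c^2\psi$. For $p<n$ we have $H\preceq(n-p+3)\psi S^{-1}$. Inequality (10) therefore implies
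$$\mathbb E\big[\eta\langle\Sigma,\widehat\Sigma^{-1}\rangle\big]\ge\frac{p(n+2)}{n-p+3}\,\mathbb E\eta\ge p(1+2\delta)\,\mathbb E\eta .$$
Every eigenvalue $b$ of $\widehat\Sigma$ satisfies $\eta\le\delta b^2$. From $Y=\widehat\Sigma+\eta Y^{-1}$ we thus obtain $\widehat\Sigma\preceq Y\preceq(1+\delta)\widehat\Sigma$. Consequently,
$$\begin{aligned}R(\widehat\Sigma)-R(Y)&=\mathbb E\big[2\eta\langle\Sigma-\widehat\Sigma,Y^{-1}\rangle-\eta^2\|Y^{-1}\|_{\rm F}^2\big]\\&\ge\Big(\frac{2p(1+2\delta)}{1+\delta}-2p-\delta\Big)\mathbb E\eta=\delta\Big(\frac{2p}{1+\delta}-1\Big)\mathbb E\eta>0 .\qquad∎\end{aligned}$$
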